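\documentclass[onecolumn,10pt]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newcommand{\eps}{\epsilon}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\rvQ}{\mathsf{Q}}
\newcommand{\Ch}{C^{\mathrm{h}}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\title{A Short Proof of the Second-Order Converse for the Multiple-Access Channel via Hypercontractive Wringing}
\author{Claude}
\date{Autonomous unpublished manuscript}

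\begin{document}

\maketitle

\begin{abstract}
Kosut showed that, at a fixed average probability of error, the rates achievable on a two-user multiple-access channel at blocklength $n$ exceed the capacity region by at most $O(1/\sqrt n)$, provided that the channel meets two regularity conditions. We give a short proof of this theorem. The two message sets are reweighted so as to maximize the probability of success under an $L^{1+\delta}$ normalization, and the maximality itself shows that the correctly decoded messages satisfy a hypercontractive inequality. This one step replaces expurgation and the theory of wringing dependence. Under the same conditions, the resulting bound on each weighted sum rate is at least as strong as Kosut's general bound. The conditions are verified in a few lines for all channels with finite input alphabets and for the Gaussian channel, where the constants do not depend on the powers. For each fixed choice of weights, we also recover Kosut's refined coefficient for discrete-memoryless channels.
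\end{abstract}

\section{Introduction}

In the multiple-access channel (MAC), two transmitters send independent messages to one receiver. Its capacity region $\calC$ was found in \cite{Ahlswede1971,Liao1972} for finite alphabets and in \cite{Wyner1974,Cover1975} for Gaussian noise. Dueck \cite{Dueck1981} proved that allowing a fixed average probability of error $\eps<1$ does not enlarge this region.

One may then ask how far the set $\calR(n,\eps)$ of rate pairs achievable at blocklength $n$ can extend beyond $\calC$. Ahlswede's proof of the strong converse \cite{Ahlswede1982} bounds the excess by $O(\log n/\sqrt n)$ for finite alphabets, and Fong and Tan \cite{Fong2016} obtained $O(\sqrt{\log n/n})$ for the Gaussian MAC. Kosut \cite{Kosut} removed the logarithms. He proved that
\begin{equation}\label{eq:main}
\calR(n,\eps)\subseteq\calC+O\left(\frac1{\sqrt n}\right)
\end{equation}
under two regularity conditions, which he verified for all discrete-memoryless MACs and for the Gaussian MAC. The order agrees with that of the achievable bounds in \cite{Tan2014,Scarlett2015,MolavianJazi2015}.

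Exact second-order terms have since been found in several cases. Tan \cite{Tan2026} determined them at the corner points of the Gaussian capacity region. Yavas and Tan \cite{Yavas2026} determined the coefficient of the weighted sum rate for discrete-memoryless MACs with positive transition probabilities, a unique optimal input and three further nondegeneracy properties, and for a family of adder channels. These proofs avoid wringing, but they need a detailed analysis of the structure of near-optimal codebooks. Han and Yagi \cite{Han2026} gave an elementary argument without wringing for the Gaussian MAC, whose conclusion is of first order. To our knowledge, \cite{Kosut} has remained the only proof of \eqref{eq:main} that covers every discrete-memoryless MAC, or general channels under regularity conditions.

That proof first discards the message pairs with a large probability of error, which makes the inputs dependent. It then restricts the code further, until a new measure called wringing dependence is at most $\delta$. Much of the remaining work goes into showing that this much dependence raises the capacity by only $O(\delta)$. The obstacle is that wringing dependence $\delta$ permits a correlation of order $\delta\log\delta^{-1}$. For the Gaussian MAC, the logarithm is removed by a long truncation argument \cite[App.~E]{Kosut}.

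The observation of this paper is that wringing becomes both easier and stronger when one optimizes over weights on the messages, in place of subsets. Let $s(j,k)$ be the probability that the message pair $(j,k)$ is decoded correctly. We maximize $\bbE[s(J,K)a_1(J)a_2(K)]$ over non-negative functions $a_1,a_2$ of unit $L^{1+\delta}$ norm. The distribution proportional to $s\,a_1a_2$ is then hypercontractive, so all correlations between the users are at most $\delta$. Nothing has to be discarded, and there is no logarithm to remove. This also answers a question in \cite[Sec.~VII]{Kosut}, namely whether wringing can be done directly with hypercontractivity.

Several ingredients are borrowed. From \cite{Kosut} we keep the form of the regularity conditions, the choice of output distributions, and the balance between a gain of $n\delta$ and a cost of $1/\delta$. Our maximization is a functional counterpart of the choice of sets in \cite[Lemma~3]{Kosut}. Its stationarity equation is the one behind the power method for $\ell^p$ norms \cite{Boyd1974}. Conditioning on correct decoding is the change of measure of \cite{Gu2009,Tyagi2020}, and the pairwise error probabilities are also used in \cite{Yavas2026} to select a product subcode. The hypothesis testing step follows \cite{Augustin1966,Polyanskiy2010}. The Poincar\'e inequality was used to bound the variance of an information density in \cite{Polyanskiy2014}.

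Sec.~\ref{sec:prelim} sets up the problem. Sec.~\ref{sec:wringing} proves the wringing lemma, and Sec.~\ref{sec:fbl} derives a finite blocklength converse from it. Sec.~\ref{sec:asymptotics} deduces \eqref{eq:main} and treats finite input alphabets, Sec.~\ref{sec:gaussian} treats the Gaussian MAC, and Sec.~\ref{sec:conclusion} concludes. The appendix proves the refined coefficient for discrete-memoryless channels; it is not needed for \eqref{eq:main}. No result of \cite{Kosut} is used in any proof.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Logarithms are natural, $[n]=\{1,\ldots,n\}$, $|x|^+=\max\{x,0\}$, and $\|Z\|_p=(\bbE|Z|^p)^{1/p}$. The Gaussian complementary CDF is $\rvQ$. For distributions $\mu\ll\nu$ with $\ell=\log\frac{d\mu}{d\nu}$, we write $D(\mu\|\nu)=\bbE_\mu[\ell]$ and $V(\mu\|\nu)=\var_\mu(\ell)$. Conditional versions are averages; for example, $V(W\|P_{Z|U}|P_{UXY})$ is the mean of $V(W_{xy}\|P_{Z|U=u})$ under $P_{UXY}$.

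We will use the elementary bound $q\log^r(1/q)\le(r/e)^r$, for $0<q\le1$ and $r>0$. It implies that if $\nu\ge q\mu$ for a constant $q\in(0,1]$, then
\begin{equation}\label{eq:moment}
\ell\le\log\frac1q,\qquad \bbE_\mu|\ell|^r\le\log^r\frac1q+\left(\frac re\right)^r,
\end{equation}
since the event $\{\ell<0\}$ contributes $\bbE_\nu[e^\ell|\ell|^r1(\ell<0)]\le(r/e)^r$.

\subsection{Multiple-Access Channel Problem Setup}

A MAC assigns a distribution $W_{xy}$ on $\calZ$ to each $(x,y)\in\calX\times\calY$. The alphabets are arbitrary, and the channel is memoryless. An $(n,M_1,M_2,\eps)$ code has codewords $x^n(j)$, $j\in[M_1]$, and $y^n(k)$, $k\in[M_2]$, each satisfying its cost constraint
\[
\frac1n\sum_{t=1}^nb_1(x_t(j))\le B_1,\qquad \frac1n\sum_{t=1}^nb_2(y_t(k))\le B_2 .
\]
On receiving $z^n$, the decoder outputs $(j,k)$ with probability $\phi_{jk}(z^n)$. Put
\[
\mu_{jk}=\prod_{t=1}^nW_{x_t(j)y_t(k)},\qquad s(j,k)=\int\phi_{jk}\,d\mu_{jk}.
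\]
Throughout, $Q=Q_JQ_K$ is the uniform distribution on $[M_1]\times[M_2]$. The error constraint is $\bbE_Q[s]\ge1-\eps$, where $\eps\in(0,1)$. Stochastic encoders that meet the cost constraints almost surely achieve nothing more, because their error probability is an average over deterministic encoders.

Let $\calR(n,\eps)$ be the set of pairs $\frac1n(\log M_1,\log M_2)$ for which such a code exists. Let $R^\star_{\alpha_1,\alpha_2}(n,\eps)$ and $C_{\alpha_1,\alpha_2}$ be the suprema of $\alpha_1R_1+\alpha_2R_2$ over $\calR(n,\eps)$ and over $\calC$. By scaling, we consider only non-negative weights with $\max\{\alpha_1,\alpha_2\}=1$. We write all statements for weights $(1,\alpha)$, $\alpha\in[0,1]$; those for $(\alpha,1)$ follow by exchanging the users.

Call $P_{UXY}$ \emph{feasible} if $\bbE[b_1(X)]\le B_1$ and $\bbE[b_2(Y)]\le B_2$. With $Z$ the channel output, let
\[
F_\alpha(P_{UXY})=\alpha I(X,Y;Z|U)+(1-\alpha)I(X;Z|Y,U).
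\]
The capacity theorem states that $C_{1,\alpha}$ is the supremum of $F_\alpha$ over feasible distributions under which $X$ and $Y$ are independent given $U$.

\section{Hypercontractive Wringing}\label{sec:wringing}

\subsection{Definition and Properties}

\begin{definition}
A pair $(X,Y)$ taking finitely many values is \emph{$\delta$-hypercontractive} if, for all non-negative $f,g$,
\begin{equation}\label{eq:hyper}
\bbE[f(X)g(Y)]\le\|f(X)\|_{1+\delta}\,\|g(Y)\|_{1+\delta}.
\end{equation}
\end{definition}

The following properties are standard; see \cite{Ahlswede1976}.

\begin{lemma}\label{lemma:props}
If $(X,Y)$ is $\delta$-hypercontractive, then so is every pair $(f(X),g(Y))$. Moreover, for real-valued $f,g$,
\begin{equation}\label{eq:corr}
\cov(f(X),g(Y))\le\delta\sqrt{\var(f(X))\var(g(Y))}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
The first claim is immediate. For the second, we may assume that $f(X)$ and $g(Y)$ have mean zero and variance one. For small $\tau$, the function $1+\tau f$ is positive and $\|1+\tau f(X)\|_{1+\delta}=1+\delta\tau^2/2+O(\tau^3)$, and likewise for $g$. So \eqref{eq:hyper} gives $1+\tau^2\,\bbE[f(X)g(Y)]\le1+\delta\tau^2+O(\tau^3)$. Let $\tau\to0$.
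\end{IEEEproof}

\subsection{The Wringing Lemma}

\begin{lemma}\label{lemma:wringing}
Let $s:[M_1]\times[M_2]\to[0,1]$ be any function with $\bbE_Q[s]\ge e^{-L}$, and let $\delta>0$. There is a distribution $P$, supported on $\{s>0\}$, such that $(J,K)\sim P$ is $\delta$-hypercontractive and
\begin{equation}\label{eq:cost}
D(P\|Q)+\bbE_P\left[\log\frac1s\right]\le\left(1+\frac1\delta\right)L,\qquad \bbE_P\left[\frac1s\right]\le e^L.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $p=1+\delta$. Among non-negative functions $a_1(j),a_2(k)$ with $\bbE_Q[a_1^p]=\bbE_Q[a_2^p]=1$, choose a pair that maximizes $\Lambda=\bbE_Q[s\,a_1a_2]$. The maximum exists by compactness, and the constant functions show that $\Lambda\ge e^{-L}$. Define
\[
P(j,k)=Q(j,k)\,s(j,k)\,a_1(j)\,a_2(k)/\Lambda .
\]

We first find the marginals of $P$. With $h(j)=\bbE_Q[s(j,K)a_2(K)]$, we have $P_J=Q_Ja_1h/\Lambda$. Since $a_1$ maximizes $\bbE_Q[a_1h]$, it attains equality in H\"older's inequality, so $a_1h$ is proportional to $a_1^p$. Hence $P_J=Q_Ja_1^p$, and in the same way $P_K=Q_Ka_2^p$. For non-negative $f(j),g(k)$, the maximality of $\Lambda$ now gives
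\[
\bbE_P[fg]=\frac{\bbE_Q[s\,(a_1f)(a_2g)]}{\Lambda}\le\bbE_Q[a_1^pf^p]^{1/p}\,\bbE_Q[a_2^pg^p]^{1/p}=\bbE_P[f^p]^{1/p}\,\bbE_P[g^p]^{1/p},
\]
which is \eqref{eq:hyper}.

The left side of the first bound in \eqref{eq:cost} equals $\log(1/\Lambda)+\bbE_P[\log(a_1a_2)]$. By Jensen's inequality, the bound $s\le1$, and the independence of $J$ and $K$ under $Q$,
\[
\delta\,\bbE_P[\log(a_1a_2)]\le\log\bbE_P[(a_1a_2)^\delta]=\log\frac{\bbE_Q[s\,a_1^pa_2^p]}{\Lambda}\le\log\frac1\Lambda\le L.
\]
This proves the first bound. For the second, $\bbE_P[1/s]\le\bbE_Q[a_1]\,\bbE_Q[a_2]/\Lambda\le e^L$.
\end{IEEEproof}

When $s$ is the success probability of a code, $P$ has a simple meaning. Draw the messages independently, with probabilities proportional to $a_1$ and $a_2$, and condition on correct decoding.

\section{Finite Blocklength Converse Bound}\label{sec:fbl}

The bound involves two single-letter quantities. Both are suprema over finitely supported feasible distributions $P_{UXY}$:
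\begin{align*}
\Ch_{1,\alpha}(\delta)&=\sup\big\{F_\alpha(P_{UXY}):(X,Y)\text{ is $\delta$-hypercontractive given each }U=u\big\},\\
V_{\max}&=\sup\,\max\big\{V(W\|P_{Z|U}|P_{UXY}),\,V(W\|P_{Z|YU}|P_{UXY}),\,V(W\|P_{Z|XU}|P_{UXY})\big\}.
\end{align*}
The output distributions here are the ones induced by $P_{UXY}$.

\begin{theorem}\label{thm:fbl}
For every MAC, every $n$, and all $\eps\in(0,1)$, $\alpha\in[0,1]$, $\delta>0$,
\begin{equation}\label{eq:fbl}
R^\star_{1,\alpha}(n,\eps)\le\Ch_{1,\alpha}(\delta)+\sqrt{\frac{\eps V_{\max}}{(1-\eps)n}}+\frac{1+1/\delta}{n}\log\frac1{1-\eps}.
\end{equation}
\end{theorem}

The proof uses a second-moment bound on hypothesis tests.

\begin{lemma}\label{lemma:test}
Suppose that $\mu\ll\nu$ and that $\ell=\log\frac{d\mu}{d\nu}$ is square integrable under $\mu$. If $0\le\phi\le1$ and $s=\bbE_\mu[\phi]>0$, then
\[
-\log\bbE_\nu[\phi]\le D(\mu\|\nu)+\sqrt{V(\mu\|\nu)\left(\frac1s-1\right)}+\log\frac1s.
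\]
\end{lemma}

\begin{IEEEproof}
By Jensen's inequality, $\bbE_\nu[\phi]\ge\bbE_\mu[\phi e^{-\ell}]\ge s\exp\{-\bbE_\mu[\phi\ell]/s\}$. Now write $\bbE_\mu[\phi\ell]=sD(\mu\|\nu)+\cov_\mu(\phi,\ell)$, and apply the Cauchy--Schwarz inequality with $\var_\mu(\phi)\le s(1-s)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:fbl}]
Given a code, apply Lemma~\ref{lemma:wringing} to its success probability $s$, with $L=\log\frac1{1-\eps}$. Let $(J,K)\sim P$, let $U$ be uniform on $[n]$ and independent of $(J,K)$, and put $X=x_U(J)$, $Y=y_U(K)$. The distribution $P_{UXY}$ is feasible, because every codeword meets its cost constraint. Lemma~\ref{lemma:props} therefore gives
\begin{equation}\label{eq:single}
F_\alpha(P_{UXY})\le\Ch_{1,\alpha}(\delta).
\end{equation}

We test $\mu_{jk}$ against the two product distributions
\[
\nu_1=\prod_{t=1}^nP_{Z|U=t},\qquad \nu_2=\prod_{t=1}^nP_{Z|Y=y_t(k),U=t}.
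\]
The second depends on $k$ but not on $j$, and is chosen arbitrarily if $P_K(k)=0$. For $m=1,2$, define the following functions of $(j,k)$:
\[
\beta_m=\int\phi_{jk}\,d\nu_m,\qquad D_m=\frac1nD(\mu_{jk}\|\nu_m),\qquad V_m=\frac1nV(\mu_{jk}\|\nu_m).
\]
On the support of $P$, the last two are finite by \eqref{eq:moment}. Divergence and divergence variance are additive over product distributions, so
\begin{equation}\label{eq:means}
\bbE_P[D_1]=I(X,Y;Z|U),\qquad \bbE_P[D_2]=I(X;Z|Y,U),\qquad \bbE_P[V_m]\le V_{\max}.
\end{equation}

Since $\sum_{j,k}\phi_{jk}=1$, we have $\sum_{j,k}\beta_1(j,k)\le1$, and $\sum_j\beta_2(j,k)\le1$ for each $k$. Thus $\bbE_Q[\beta_m]\le1/N_m$, where $N_1=M_1M_2$ and $N_2=M_1$. For any distribution $P'\ll P$, Jensen's inequality applied to $\bbE_{P'}[\beta_mQ/P']\le1/N_m$ gives
\begin{equation}\label{eq:gibbs}
\log N_m\le D(P'\|Q)+\bbE_{P'}[-\log\beta_m].
\end{equation}
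Take $P'=P$. By Lemma~\ref{lemma:test} and the Cauchy--Schwarz inequality, and then by \eqref{eq:cost},
\begin{align*}
\log N_m&\le n\,\bbE_P[D_m]+\sqrt{n\,\bbE_P[V_m]\;\bbE_P\left[\frac1s-1\right]}+D(P\|Q)+\bbE_P\left[\log\frac1s\right]\\
&\le n\,\bbE_P[D_m]+\sqrt{\frac{n\eps V_{\max}}{1-\eps}}+\left(1+\frac1\delta\right)L.
\end{align*}
Finally, $\log M_1+\alpha\log M_2=\alpha\log N_1+(1-\alpha)\log N_2$, so \eqref{eq:fbl} follows from \eqref{eq:means} and \eqref{eq:single}.
\end{IEEEproof}

\section{Asymptotic Results}\label{sec:asymptotics}

The effect of a small dependence between the inputs is measured by the slope
\[
\kappa_{1,\alpha}=\limsup_{\delta\downarrow0}\frac{|\Ch_{1,\alpha}(\delta)-C_{1,\alpha}|^+}{\delta}.
\]

\begin{theorem}\label{thm:general}
Let $\eps\in(0,1)$, and assume that $V_{\max}<\infty$.
\begin{enumerate}
\item If $\kappa_{1,\alpha}<\infty$, then
\begin{equation}\label{eq:general}
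R^\star_{1,\alpha}(n,\eps)\le C_{1,\alpha}+\left[2\sqrt{\kappa_{1,\alpha}\log\frac1{1-\eps}}+\sqrt{\frac{\eps V_{\max}}{1-\eps}}\right]\frac1{\sqrt n}+o\left(\frac1{\sqrt n}\right).
\end{equation}
\item If $\Ch_{\alpha_1,\alpha_2}(\delta)\le C_{\alpha_1,\alpha_2}+O(\delta)$ as $\delta\to0$, uniformly in the weights, then every point of $\calR(n,\eps)$ is within $O(1/\sqrt n)$ of $\calC$; that is, \eqref{eq:main} holds.
\end{enumerate}
\end{theorem}

This contains the general bound of \cite[Thm.~7]{Kosut}, whose coefficient is
\begin{equation}\label{eq:kosut}
\min_{\lambda\in(\eps,1)}\left[2\sqrt{C'_{1,\alpha}(0)\log\frac\lambda{\lambda-\eps}}+\sqrt{\frac{V_{\max}}{1-\lambda}}\right].
\end{equation}
There, $C_{1,\alpha}(\delta)$ is the supremum of $F_\alpha$ over feasible inputs whose wringing dependence given each $U=u$ is at most $\delta$, and neither this supremum nor $V_{\max}$ is restricted to finite supports. The wringing dependence is the infimum of the $\delta$ for which some $Q_X,Q_Y$ satisfy $P_{XY}(\calA\times\calB)^{1+\delta}\le Q_X(\calA)Q_Y(\calB)$ for all $\calA,\calB$. As noted in \cite[Prop.~4]{Kosut}, taking indicator functions in \eqref{eq:hyper} gives this inequality with $Q_X=P_X$ and $Q_Y=P_Y$. Hence $\Ch_{1,\alpha}(\delta)\le C_{1,\alpha}(\delta)$ and $\kappa_{1,\alpha}\le C'_{1,\alpha}(0)$. Since also $\frac1{1-\eps}\le\frac\lambda{\lambda-\eps}$ and $\frac\eps{1-\eps}\le\frac1{1-\lambda}$, the coefficient in \eqref{eq:general} is at most \eqref{eq:kosut}.

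In particular, if $C'_{\alpha_1,\alpha_2}(0)$ is bounded over the weights, then so is the coefficient. This is the sense in which \eqref{eq:main} is deduced in \cite[Cor.~8]{Kosut}. Part 2 spells out the uniformity that makes the remainder independent of the weights as well. It holds for the channels in the next theorem and for the Gaussian MAC.

\begin{theorem}\label{thm:finite}
If $\calX$ and $\calY$ are finite, then for any $\calZ$, any cost constraints, and all $\alpha\in[0,1]$, $\delta>0$,
\[
\Ch_{1,\alpha}(\delta)\le C_{1,\alpha}+\frac2e|\calX||\calY|\,\delta,\qquad V_{\max}\le|\calX||\calY|+1 .
\]
Consequently, \eqref{eq:main} holds.
\end{theorem}

For discrete-memoryless channels, the variance term can be refined as in \cite[Thm.~9]{Kosut}. Let $\Pi$ and $\Pi'\ll\Pi$ be distributions of $(U,X,Y)$ with the same $U$-marginal. Using the output distributions induced by $\Pi$, put
\begin{align*}
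d(\Pi,\Pi')&=\alpha D(W\|\Pi_{Z|U}|\Pi')+(1-\alpha)D(W\|\Pi_{Z|YU}|\Pi'),\\
v(\Pi,\Pi')&=\big(V(W\|\Pi_{Z|U}|\Pi'),\,V(W\|\Pi_{Z|YU}|\Pi')\big),
\end{align*}
and let $\sigma(v_1,v_2)=\alpha\sqrt{v_1}+(1-\alpha)\sqrt{v_2}$. Call $\Pi$ \emph{optimal} if it is feasible, makes $X$ and $Y$ independent given $U$, and has $F_\alpha(\Pi)=C_{1,\alpha}$. The alphabet of $U$ is unrestricted. Define
\[
V^+=\sup_{\Pi\text{ optimal}}\sigma(v(\Pi,\Pi))^2,\qquad
V^-=\inf_{\substack{\Pi\text{ optimal},\\ \Pi':\,d(\Pi,\Pi')=C_{1,\alpha}}}\sigma(v(\Pi,\Pi'))^2 .
\]
Let $V^\lambda=V^-$ for $\lambda<1/2$, and $V^\lambda=V^+$ otherwise. These are the quantities of \cite{Kosut}, except for the requirement $\Pi'\ll\Pi$, which can only strengthen the following bound.

\begin{theorem}\label{thm:dmc}
If $\calX,\calY,\calZ$ are finite, then for each fixed $\alpha\in[0,1]$ and $\eps\in(0,1)$,
\[
R^\star_{1,\alpha}(n,\eps)\le C_{1,\alpha}+\inf_{\lambda\in(\eps,1)}\left[2\sqrt{\kappa_{1,\alpha}\log\frac\lambda{\lambda-\eps}}-\sqrt{V^\lambda}\,\rvQ^{-1}(\lambda)\right]\frac1{\sqrt n}+o\left(\frac1{\sqrt n}\right).
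\]
\end{theorem}

The proof is in the appendix. Since $R^\star_{\alpha_1,\alpha_2}(n,\eps)$ is convex in the weights, any fixed convex combination of these bounds is again a bound. This is the step expressed by a lower convex envelope in \cite[Thm.~9]{Kosut}. We do not claim that the remainder in Thm.~\ref{thm:dmc} is uniform in the weights.

\subsection{Proof of Thm.~\ref{thm:general}}

Put $\delta=c/\sqrt n$ in \eqref{eq:fbl}, with $c>0$ fixed. Then
\[
\limsup_{n\to\infty}\sqrt n\,\big(R^\star_{1,\alpha}(n,\eps)-C_{1,\alpha}\big)\le c\,\kappa_{1,\alpha}+\frac1c\log\frac1{1-\eps}+\sqrt{\frac{\eps V_{\max}}{1-\eps}},
\]
and the infimum over $c$ gives part 1.

Under the hypothesis of part 2, taking $c=1$ gives $R^\star_{\alpha_1,\alpha_2}(n,\eps)\le C_{\alpha_1,\alpha_2}+r_n$, with the same $r_n=O(1/\sqrt n)$ for all weights. Let $(R_1,R_2)\in\calR(n,\eps)$. Every weighted sum of the point $(|R_1-r_n|^+,|R_2-r_n|^+)$ is then at most the corresponding $C_{\alpha_1,\alpha_2}$; if one coordinate is zero, use the bound that puts all the weight on the other. Since $\calC$ is convex and closed under lowering the rates, this point lies in the closure of $\calC$.

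\subsection{Proof of Thm.~\ref{thm:finite}}

We work conditionally on $U=u$, and omit $u$ from the notation. Suppose that $(X,Y)$ is $\delta$-hypercontractive, and let $q=P_XP_Y$. Applying \eqref{eq:corr} to indicator functions gives
\begin{equation}\label{eq:pointwise}
P_{XY}(x,y)-q(x,y)\le\delta\sqrt{q(x,y)}.
\end{equation}
Let $q_Z$ and $q_{Z|Y}$ be the output distributions induced by $q$. For $q(x,y)>0$, put
\[
g(x,y)=\alpha D(W_{xy}\|q_Z)+(1-\alpha)D(W_{xy}\|q_{Z|Y=y}).
\]
Both output distributions are at least $q(x,y)W_{xy}$, so $0\le g\le\log(1/q)$. We have $F_\alpha(q)=\sum q\,g$. We also have $F_\alpha(P_{XY})\le\sum P_{XY}\,g$, because a conditional divergence is minimized by the induced output distribution. Therefore
\[
F_\alpha(P_{XY})-F_\alpha(q)\le\delta\sum_{x,y}\sqrt{q(x,y)}\,\log\frac1{q(x,y)}\le\frac2e|\calX||\calY|\,\delta .
\]
Replacing $P_{XY}$ by $q$ for each $u$ preserves the costs, so averaging over $u$ proves the first claim.

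Now let $P_{XY}$ be arbitrary. Each of $P_Z$, $P_{Z|Y=y}$ and $P_{Z|X=x}$ is at least $P_{XY}(x,y)W_{xy}$. Averaging \eqref{eq:moment} over $P_{XY}$ shows that the log-likelihood ratio $\ell$ of $W_{XY}$ against any of them satisfies
\begin{equation}\label{eq:finite_moment}
\bbE|\ell|^r\le(r/e)^r\,(|\calX||\calY|+1).
\end{equation}
The case $r=2$ bounds $V_{\max}$.

\section{The Gaussian Multiple-Access Channel}\label{sec:gaussian}

Let $Z=X+Y+N$ with $N\sim\calN(0,1)$, under the constraints $\sum_tx_t^2\le nS_1$ and $\sum_ty_t^2\le nS_2$. Then
\[
C_{1,\alpha}=\frac\alpha2\log(1+S_1+S_2)+\frac{1-\alpha}2\log(1+S_1).
\]

\begin{theorem}\label{thm:gaussian}
For the Gaussian MAC, $\Ch_{1,\alpha}(\delta)\le C_{1,\alpha}+\delta/2$ and $V_{\max}\le1$. Consequently, \eqref{eq:main} holds, and for all $n$, $\eps\in(0,1)$, $\alpha\in[0,1]$ and all powers,
\begin{equation}\label{eq:gaussian}
R^\star_{1,\alpha}(n,\eps)\le C_{1,\alpha}+\left[\sqrt{2\log\frac1{1-\eps}}+\sqrt{\frac\eps{1-\eps}}\right]\frac1{\sqrt n}+\frac1n\log\frac1{1-\eps}.
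\end{equation}
\end{theorem}

\begin{IEEEproof}
For an input in the definition of $\Ch_{1,\alpha}(\delta)$, \eqref{eq:corr} gives
\[
\var(X+Y|U)\le(1+\delta)\big(\var(X|U)+\var(Y|U)\big).
\]
The Gaussian distribution maximizes entropy for a given variance, and the logarithm is concave. Hence
\[
I(X,Y;Z|U)\le\frac12\log\big(1+(1+\delta)(S_1+S_2)\big)\le\frac12\log(1+S_1+S_2)+\frac\delta2 .
\]
Together with $I(X;Z|Y,U)\le\frac12\log(1+S_1)$, this proves the first claim.

To bound $V_{\max}$, we use the Gaussian Poincar\'e inequality \cite{Chernoff1981}: $\var(\psi(N))\le\bbE[\psi'(N)^2]$ for smooth Lipschitz $\psi$. Let $G$ be any one of $U$, $(Y,U)$ and $(X,U)$, and let $\varphi$ be the density of $N$. Given $G$, the output has density $f_G(z)=\bbE[\varphi(z-X-Y)|G]$, and differentiating gives $(\log f_G)'(z)=-\bbE[N|Z=z,G]$. For fixed $(U,X,Y)$, the log-likelihood ratio and its derivative are
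\[
\psi(N)=\log\varphi(N)-\log f_G(X+Y+N),\qquad \psi'(N)=-N+\bbE[N|Z,G].
\]
The derivative equals $X+Y-\bbE[X+Y|Z,G]$, which is bounded because the inputs have finite support. Applying the Poincar\'e inequality and averaging over $(U,X,Y)$ gives
\[
V(W\|P_{Z|G}|P_{UXY})\le\bbE\big[(N-\bbE[N|Z,G])^2\big]\le\bbE[N^2]=1.
\]
Finally, \eqref{eq:gaussian} follows from \eqref{eq:fbl} with $\delta=\sqrt{\frac2n\log\frac1{1-\eps}}$.
\end{IEEEproof}

In \cite[Thm.~13]{Kosut}, the corresponding step is a proof that the slope $C'_{1,\alpha}(0)$ defined by wringing dependence is bounded. We do not reprove that auxiliary fact, since only $\kappa_{1,\alpha}$ enters our bound.

\section{Conclusion}\label{sec:conclusion}

The $O(1/\sqrt n)$ converse for the two-user MAC follows from one maximization and a second-moment bound. The maximization controls correlations linearly in $\delta$, which is why the regularity conditions are easy to check for finite input alphabets and for Gaussian noise.

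The method does not identify the exact coefficient. For instance, the coefficient in \eqref{eq:general} is never negative, whereas the exact coefficients in \cite{Yavas2026} can be negative when $\eps<1/2$. It would be interesting to know whether weights adapted more closely to the success probabilities can shorten the proofs of those exact results.

\appendices

\section{Proof of Thm.~\ref{thm:dmc}}

Fix $\lambda\in(\eps,1)$ and $c>0$. Put $\delta=c/\sqrt n$, $L=\log\frac\lambda{\lambda-\eps}$ and $C=C_{1,\alpha}$. It suffices to consider codes, along a sequence of blocklengths, for which
\begin{equation}\label{eq:good}
\log M_1+\alpha\log M_2\ge nC-O(\sqrt n).
\end{equation}
By Markov's inequality, $Q(s\ge1-\lambda)\ge1-\eps/\lambda=e^{-L}$. Apply Lemma~\ref{lemma:wringing} to the indicator of this event. We obtain a $\delta$-hypercontractive $P$ with $s\ge1-\lambda$ on its support and $D(P\|Q)\le(1+1/\delta)L=O(\sqrt n)$.

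Construct $P_{UXY},\nu_m,\beta_m,D_m,V_m$ from $P$ as in the proof of Thm.~\ref{thm:fbl}, so that \eqref{eq:single}--\eqref{eq:gibbs} hold. Define $\xi_m$ by $-\log\beta_m=nD_m+\sqrt n\,\xi_m$. Let $\bar D=\alpha D_1+(1-\alpha)D_2$ and $\bar\xi=\alpha\xi_1+(1-\alpha)\xi_2$. Then \eqref{eq:gibbs} gives, for every $P'\ll P$,
\begin{equation}\label{eq:app_gibbs}
\log M_1+\alpha\log M_2\le D(P'\|Q)+n\,\bbE_{P'}[\bar D]+\sqrt n\,\bbE_{P'}[\bar\xi].
\end{equation}
By Lemma~\ref{lemma:test}, $\xi_m\le\sqrt{V_m/(1-\lambda)}+\log\frac1{1-\lambda}$, so $|\xi_m|^+$ is bounded in $L^2(P)$ uniformly in $n$.

\subsection{Normal Approximation}

We show that
\begin{equation}\label{eq:clt}
\bbE_P[\bar\xi]\le-\rvQ^{-1}(\lambda)\,\bbE_P[\sigma(V_1,V_2)]+o(1).
\end{equation}
Under $\mu_{jk}$, the log-likelihood ratio against $\nu_m$ is a sum $\ell=\sum_t\ell_t$ of independent terms. Let $T_m(j,k)=\frac1n\sum_t\bbE|\ell_t|^3$. By \eqref{eq:finite_moment}, $\bbE_P[T_m]=O(1)$.

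Consider a sequence of pairs $(j,k)$ in the support of $P$ along which $T_m$ is bounded. Then $V_m$ is bounded too; pass to any subsequence on which it has a limit $w$. The variable $(\ell-nD_m)/\sqrt n$ converges in distribution to $\calN(0,w)$, by Lyapunov's central limit theorem if $w>0$ and by Chebyshev's inequality if $w=0$. For every $r$,
\[
\beta_m\ge e^{-nD_m-r\sqrt n}\,\big[1-\lambda-\mu_{jk}(\ell>nD_m+r\sqrt n)\big].
\]
If $r>-\sqrt w\,\rvQ^{-1}(\lambda)$, the bracket has a positive limit, so $\limsup\xi_m\le r$.

It follows that $|\xi_m+\rvQ^{-1}(\lambda)\sqrt{V_m}|^+$ tends to zero uniformly on $\{T_m\le A\}$, for each $A$. By Markov's inequality, it tends to zero in $P$-probability. It is bounded in $L^2(P)$, so its mean tends to zero as well. This proves \eqref{eq:clt}.

\subsection{Limits of the Variances}

\emph{Claim.} Let $\calE$ be a set of message pairs, depending on $n$, with $P(\calE)\ge\eta$ for a fixed $\eta>0$. Along a subsequence, $\bbE_P[(V_1,V_2)|\calE]\to v(\Pi,\Pi')$, where $\Pi$ is optimal and $d(\Pi,\Pi')=C$. If $\calE$ contains all pairs, then $\Pi'=\Pi$.

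To prove this, let $\pi_t$ and $\pi'_t$ be the distributions of $(x_t(J),y_t(K))$ under $P$ and under $P(\cdot|\calE)$. The random pair $(\pi_U,\pi'_U)$ lies in the compact set of pairs of distributions with $\pi'\le\pi/\eta$, so it converges in distribution along a subsequence. Take the limiting random pair $(\pi,\pi')$ as a new time-sharing variable. Given its value, let $(X,Y)$ have distribution $\pi$ under $\Pi$, and $\pi'$ under $\Pi'$.

Each of $\bbE_P[\bar D]$, $\bbE_P[\bar D|\calE]$ and $\bbE_P[V_m|\calE]$ is the mean of a function of $(\pi_U,\pi'_U)$. This function is a sum over $(x,y)$ of terms such as $\pi'(x,y)V(W_{xy}\|\pi_Z)$, where $\pi_Z$ is induced by $\pi$. Each term is continuous where $\pi(x,y)>0$, and by \eqref{eq:moment} it tends to zero as $\pi(x,y)\to0$. The functions are therefore continuous, and
\[
\bbE_P[\bar D]\to d(\Pi,\Pi),\qquad \bbE_P[\bar D|\calE]\to d(\Pi,\Pi'),\qquad \bbE_P[(V_1,V_2)|\calE]\to v(\Pi,\Pi').
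\]
The limit $\Pi$ is feasible. By \eqref{eq:pointwise} with $\delta\to0$, it makes $X$ and $Y$ conditionally independent. Hence $d(\Pi,\Pi)=F_\alpha(\Pi)\le C$.

Now let $\calF$ be $\calE$ or its complement. If $P(\calF)>0$, apply \eqref{eq:app_gibbs} to $P'=P(\cdot|\calF)$ and multiply by $P(\calF)/n$. We have $P(\calF)D(P'\|Q)\le D(P\|Q)+\log2=O(\sqrt n)$ and $\bbE_P[|\bar\xi|^+]=O(1)$. So \eqref{eq:good} gives
\[
\bbE_P\big[1_\calF\,(\bar D-C)\big]\ge-O(n^{-1/2}),
\]
which also holds if $P(\calF)=0$. The two left sides, for $\calE$ and its complement, have a sum that converges to $d(\Pi,\Pi)-C\le0$. Both must therefore tend to zero. Thus $d(\Pi,\Pi)=C$ and, since $P(\calE)\ge\eta$, also $d(\Pi,\Pi')=C$. This proves the claim.

\subsection{Completion of the Proof}

The claim may be applied along any subsequence. Taking $\calE$ to contain all pairs, and using the concavity of $\sigma$, we obtain
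\begin{equation}\label{eq:upper}
\limsup_{n\to\infty}\bbE_P[\sigma(V_1,V_2)]\le\sqrt{V^+}.
\end{equation}

For a lower bound, let $\calS$ be a closed square in $[0,\infty)^2$ on which $\sigma<\sqrt{V^-}$. Then $P((V_1,V_2)\in\calS)\to0$. Otherwise, the claim would apply to this event along a subsequence, and the conditional means, which lie in $\calS$, would have a limit point at which $\sigma\ge\sqrt{V^-}$. For any $A,\gamma>0$, finitely many such squares cover the part of $[0,A]^2$ where $\sigma\le\sqrt{V^-}-\gamma$. Moreover, $P(\max_mV_m>A)\le2V_{\max}/A$. Hence $P(\sigma(V_1,V_2)\le\sqrt{V^-}-\gamma)\to0$ for every $\gamma>0$, and
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}\bbE_P[\sigma(V_1,V_2)]\ge\sqrt{V^-}.
\end{equation}

Take $P'=P$ in \eqref{eq:app_gibbs}. Apply \eqref{eq:single} and \eqref{eq:clt}, followed by \eqref{eq:upper} if $\lambda\ge1/2$ and by \eqref{eq:lower} if $\lambda<1/2$. The result is
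\begin{align*}
\log M_1+\alpha\log M_2&\le n\Ch_{1,\alpha}(\delta)+\left(1+\frac1\delta\right)L-\sqrt{nV^\lambda}\,\rvQ^{-1}(\lambda)+o(\sqrt n)\\
&\le nC+\sqrt n\left[c\,\kappa_{1,\alpha}+\frac Lc-\sqrt{V^\lambda}\,\rvQ^{-1}(\lambda)\right]+o(\sqrt n).
\end{align*}
Taking the infimum over $c$ and then over $\lambda$ completes the proof.

\end{document}
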